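# Gradient Clipping under the Fairness Lens: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) clips the gradient of each training sample, and the cost of this operation may fall unevenly on different groups. Tran, Dinh, and Fioretto [1] proved that a group with a sufficiently large gradient norm incurs a larger excessive risk from clipping than the other group. Their argument uses three lemmas and a term-by-term estimate of an expanded quadratic form. This paper proves the same theorem, with the same constants, by a triangle inequality and a four-line computation. The idea is to compare one group with the whole population, which makes the quadratic form a difference of squares. The computation also yields a weaker sufficient condition, allows mini-batch variance, and applies to the loss itself as well as to its Taylor approximation.

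## 1 Introduction

Private training lowers the accuracy of a model, and it can lower it more for some groups than for others [4]. Tran, Dinh, and Fioretto [1] explain this effect for DP-SGD in two stages. A Taylor expansion first splits the cost of one private step into a clipping term and a noise term [1, Theorem 2]. These terms are then compared across groups. The noise comparison can be read off the formula. The clipping comparison [1, Theorem 3] is the main technical result of that work, and it is the subject of this paper.

The original proof compares the two groups directly, so the group proportions enter nearly every term of the estimate. *When one group is compared with the population instead, the proportions disappear and the estimate reduces to completing a square.*

The contributions are as follows:

1. The paper gives a short, self-contained proof of the clipping theorem, with an explicit margin (Theorem 2).
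2. It obtains from the same computation a weaker sufficient condition, valid for any mini-batch variance, and a version without Taylor approximation (Corollaries 1 and 2).
3. It shows through two examples why the restriction to two groups and the form of the variance assumption matter.

## 2 Related work

Prior work on the disparate impact of DP-SGD falls into two lines. The first documents the effect. Bagdasaryan et al. [4] observed larger accuracy losses on underrepresented groups, and Xu et al. [5] related such losses to group gradient norms. Fioretto et al. [6] survey the area.

The second line derives conditions under which the effect must occur. The closest work is [1], from which this paper takes its setting and the sufficient condition to be proved. Esipova et al. [7] note that bounding each inner product by norms, as done in [1], discards directional information. They give a condition in terms of angles, which concerns only the directional part of the clipping term. More recently, Xu and Chen [8] analyzed the fairness effects of DP-SGD in two-layer networks. The author knows of no proof of [1, Theorem 3] other than the original one.

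Two ingredients of the present proof are not new. Controlling the Hessian terms through the learning rate is the idea behind Lemmas 2 and 3 of [1], and it is redone here in one line. Rewriting an inner product through squared norms is routine in the analysis of biased gradient methods (see, e.g., [9]). What this paper adds is the change of comparison that makes this rewriting settle the theorem.

## 3 Preliminaries

DP-SGD [3] attains differential privacy [2] by bounding each sample's gradient and adding Gaussian noise. Only the form of one update is needed here.

Let $D$ be a finite dataset. For nonempty $Z\subseteq D$, let $\mathcal L(\boldsymbol\theta;Z)$ be the average of the twice differentiable sample losses over $Z$. Fix the current iterate $\boldsymbol\theta_t$ and a clipping bound $C>0$. Clipping rescales every sample gradient of Euclidean norm greater than $C$ to norm $C$. Write $\mathbf g_Z$ and $\bar{\mathbf g}_Z$ for the averages over $Z$ of the unclipped and clipped sample gradients at $\boldsymbol\theta_t$. The update with learning rate $\eta>0$ is

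$$
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta(\bar{\mathbf g}_B+\boldsymbol\psi),\qquad \boldsymbol\psi\sim\mathcal N(0,C^2\sigma^2\mathbf I),
$$

where $B$ is a random nonempty mini-batch independent of $\boldsymbol\psi$. The noise is normalized as in the analysis of [1]. Dividing it by $|B|$ would change only the noise term below.

In [1, Algorithm 1], samples enter $B$ with probability $q$. As usual, they are taken to enter independently, and $B$ is conditioned to be nonempty so that its averages are defined. By symmetry, $\mathbb E\,\mathbf g_B=\mathbf g_D$ and $\mathbb E\,\bar{\mathbf g}_B=\bar{\mathbf g}_D$. The results below hold for any sampler with these two properties, including uniform batches of fixed size. The mini-batch variance is

$$
V=\mathbb E\|\mathbf g_B-\mathbf g_D\|^2=\mathbb E\|\mathbf g_B\|^2-\|\mathbf g_D\|^2 .
$$

## 4 Problem settings and goals

The dataset is partitioned into nonempty groups $D_z$, $z\in\mathcal A$. Group $z$ has proportion $p_z=|D_z|/|D|$, gradient $\mathbf g_z=\mathbf g_{D_z}$, and Hessian $\mathbf H_z=\nabla^2\mathcal L(\boldsymbol\theta_t;D_z)$. Following [1], its *excessive risk due to clipping* is

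$$
R_z^{\rm clip}=\eta\langle\mathbf g_z,\mathbf g_D-\bar{\mathbf g}_D\rangle+\frac{\eta^2}{2}\,\mathbb E\!\left[\bar{\mathbf g}_B^T\mathbf H_z\bar{\mathbf g}_B-\mathbf g_B^T\mathbf H_z\mathbf g_B\right]. \tag{1}
$$

The population-level quantity $R^{\rm clip}$ is given by the same formula, with $\mathbf g_D=\sum_zp_z\mathbf g_z$ and $\mathbf H=\sum_zp_z\mathbf H_z$ in place of $\mathbf g_z$ and $\mathbf H_z$. By linearity,

$$
R^{\rm clip}=\sum_z p_zR_z^{\rm clip}. \tag{2}
$$

The goal is to compare these quantities under the convexity, smoothness, and learning rate conditions of [1].

**Assumption 1.** Each $\mathcal L(\cdot\,;D_z)$ is convex and $\beta_z$-smooth, and $\eta\le 1/\max_z\beta_z$.

Complete proofs appear in Appendix A.

## 5 Warm up: one step of DP-SGD

The following decomposition explains Equation (1). It is stated in [1] as an approximation, obtained by replacing the loss with its second-order Taylor polynomial. For that polynomial it is an identity.

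**Theorem 1** ([1, Theorem 2]). *Let $Q_a$ be the second-order Taylor polynomial of $\mathcal L(\cdot\,;D_a)$ at $\boldsymbol\theta_t$. Then*

$$
\mathbb E\,Q_a(\boldsymbol\theta_{t+1})
=\underbrace{\mathcal L(\boldsymbol\theta_t;D_a)-\eta\langle\mathbf g_a,\mathbf g_D\rangle+\frac{\eta^2}{2}\mathbb E[\mathbf g_B^T\mathbf H_a\mathbf g_B]}_{\text{non-private term}}
+R_a^{\rm clip}
+\underbrace{\frac{\eta^2}{2}C^2\sigma^2\operatorname{Tr}(\mathbf H_a)}_{R_a^{\rm noise}} .
$$

The proof is the computation of [1] in condensed form. It is included for completeness, and nothing below depends on it.

## 6 Why does a large gradient imply a larger clipping risk?

This section presents the main result.

**Theorem 2.** *Let $\mathcal A=\{a,b\}$, let Assumption 1 hold, and suppose that*

$$
\|\mathbf g_a\|\left(p_a-\frac{p_a^2}{2}\right)\ \ge\ \frac52C+\|\mathbf g_b\|\left(1+p_b+\frac{p_b^2}{2}\right). \tag{3}
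$$

*Then*

$$
R_a^{\rm clip}-R_b^{\rm clip}\ \ge\ \frac{\eta}{2p_a}\left(\frac{C^2}{4}-V\right).
$$

*In particular, $R_a^{\rm clip}>R_b^{\rm clip}$ whenever $V<C^2/4$.*

**Relation to the original statement.** Theorem 3 of [1] is the case $V=0$. That theorem is stated for two groups, under Assumption 1 and condition (3), with $\operatorname{Var}\|\mathbf g_B\|=\operatorname{Var}\|\bar{\mathbf g}_B\|=0$. Its sampler returns $B=D$ with positive probability, so the constant value of $\|\mathbf g_B\|$ must be $\|\mathbf g_D\|$, and hence $V=0$. This is also the form in which the original proof uses the assumption. No assumption on the variance of the clipped gradient is needed here.

**The idea.** By (2), group $a$ fares worse than group $b$ exactly when the population does. The latter comparison is governed by the single vector $\mathbf w=\mathbf g_D-\mathbf g_b$. Apart from terms involving $C$ and $V$, the quantity $\frac2\eta(R^{\rm clip}-R_b^{\rm clip})$ is at least

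$$
2\langle\mathbf w,\mathbf g_D\rangle-\|\mathbf g_D\|^2=\|\mathbf w\|^2-\|\mathbf g_b\|^2 .
$$

Condition (3) serves only to make $\mathbf w$ longer than $\mathbf g_b$ by $\frac52C$. Assuming such a bound directly gives a more general result.

**Corollary 1.** *Let Assumption 1 hold, with any number of groups and any $V$. If a group $b$ satisfies*

$$
\|\mathbf g_D-\mathbf g_b\|\ \ge\ \|\mathbf g_b\|+\tfrac52C+\sqrt V, \tag{4}
$$

*then $R^{\rm clip}-R_b^{\rm clip}\ge\eta C^2/8$. In particular, for two groups, $R_a^{\rm clip}>R_b^{\rm clip}$ whenever*

$$
p_a\|\mathbf g_a\|\ \ge\ (1+p_a)\|\mathbf g_b\|+\tfrac52C+\sqrt V .
$$

An extension to positive variance is mentioned in [1] without being stated. Corollary 1 supplies one in terms of $V$.

The Taylor approximation can also be removed. The exact effect of clipping on one noiseless step is

$$
\widehat R_z^{\rm clip}=\mathbb E\big[\mathcal L(\boldsymbol\theta_t-\eta\bar{\mathbf g}_B;D_z)-\mathcal L(\boldsymbol\theta_t-\eta\mathbf g_B;D_z)\big],
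$$

and $\widehat R^{\rm clip}$ denotes the same quantity for $D$.

**Corollary 2.** *Theorem 2 and Corollary 1 hold with $\widehat R$ in place of $R$.*

## 7 Why are the assumptions needed?

Both examples use a scalar parameter, samples $(X,Y)$ with loss $\frac12(X\theta-Y)^2$, and the values $\theta_t=0$ and $\eta=C=1$. In both, $p_a=1/3$, $\mathbf g_a=9$, and $\mathbf g_b=0$, so (3) holds with equality. Assumption 1 holds as well.

**Example 1 (three groups).** Let groups $a,b,c$ consist of the single samples $(1,-9)$, $(1,0)$, and $(1,12)$, and let $B=D$. All Hessians equal $1$, while $\mathbf g_D=-1$ and $\bar{\mathbf g}_D=0$. Thus $R_a^{\rm clip}-R_b^{\rm clip}=-9$.

The restriction to two groups, adopted in [1] for notational convenience, therefore cannot be dropped from the pairwise statement. With more groups, one can apply Theorem 2 to a group and its complement, or use Corollary 1.

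**Example 2 (variance of the norm).** Let $D_a=\{(1,-9)\}$ and $D_b=\{(\frac12,18),(\frac12,-18)\}$, and let $B$ be one uniformly chosen sample. Then $\|\mathbf g_B\|=9$ and $\|\bar{\mathbf g}_B\|=1$ always, yet $V=72$ and

$$
R_a^{\rm clip}-R_b^{\rm clip}=9\left(3-\tfrac13\right)+\tfrac12\left(1-\tfrac14\right)(1-81)=-6 .
$$

For batches of fixed size, it is therefore not enough that the gradient *norms* have zero variance. This is why the results are stated in terms of $V$.

## 8 Limitations and conclusions

This paper showed that the clipping theorem of [1] follows from completing a square, once a group is compared with the population. The same computation covers positive mini-batch variance and the exact loss.

The results share the main limitations of the original theorem. They concern one iteration rather than the trained model, they assume convex and smooth losses, and their conditions are sufficient but not necessary. The constants are not claimed to be optimal.

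## A Missing proofs

### A.1 The decomposition

*Proof of Theorem 1.* With $\mathbf s=\bar{\mathbf g}_B+\boldsymbol\psi$,

$$
Q_a(\boldsymbol\theta_{t+1})=\mathcal L(\boldsymbol\theta_t;D_a)-\eta\langle\mathbf g_a,\mathbf s\rangle+\frac{\eta^2}{2}\operatorname{Tr}(\mathbf H_a\mathbf s\mathbf s^T).
$$

The noise is centered and independent of $B$, so $\mathbb E\,\mathbf s=\bar{\mathbf g}_D$ and $\mathbb E[\mathbf s\mathbf s^T]=\mathbb E[\bar{\mathbf g}_B\bar{\mathbf g}_B^T]+C^2\sigma^2\mathbf I$. Taking expectations and subtracting the non-private term leaves $R_a^{\rm clip}+R_a^{\rm noise}$. ∎

### A.2 The main theorem

*Proof of Theorem 2.* Put $\mathbf w=\mathbf g_D-\mathbf g_b=p_a(\mathbf g_a-\mathbf g_b)$. The left side of (3) equals $\frac{1+p_b}{2}\,p_a\|\mathbf g_a\|$, and the right side is at least $\frac{1+p_b}{2}\left(\frac52C+2\|\mathbf g_b\|\right)$. Hence, by the triangle inequality,

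$$
\|\mathbf w\|\ \ge\ p_a\|\mathbf g_a\|-\|\mathbf g_b\|\ \ge\ \|\mathbf g_b\|+\tfrac52C. \tag{5}
$$

By Assumption 1, both $\eta\mathbf H$ and $\eta\mathbf H_b$ lie between $0$ and $\mathbf I$, so their difference lies between $-\mathbf I$ and $\mathbf I$. Definition (1) then gives

$$
\begin{aligned}
\tfrac2\eta\big(R^{\rm clip}-R_b^{\rm clip}\big)
&\ge 2\langle\mathbf w,\mathbf g_D-\bar{\mathbf g}_D\rangle-\mathbb E\|\mathbf g_B\|^2-\mathbb E\|\bar{\mathbf g}_B\|^2 &&\text{(6a)}\\
&\ge 2\langle\mathbf w,\mathbf g_D\rangle-\|\mathbf g_D\|^2-2C\|\mathbf w\|-C^2-V &&\text{(6b)}\\
&=(\|\mathbf w\|-C)^2-\|\mathbf g_b\|^2-2C^2-V &&\text{(6c)}\\
&\ge \tfrac94C^2-2C^2-V=\tfrac14C^2-V. &&\text{(6d)}
\end{aligned}
$$

Here (6b) uses the definition of $V$ and the fact that an average of clipped gradients has norm at most $C$. Equality (6c) expands $\|\mathbf g_b\|^2=\|\mathbf g_D-\mathbf w\|^2$, and (6d) follows from (5). Finally, $R^{\rm clip}-R_b^{\rm clip}=p_a(R_a^{\rm clip}-R_b^{\rm clip})$ by (2). ∎

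### A.3 The extensions

*Proof of Corollary 1.* With $\mathbf w=\mathbf g_D-\mathbf g_b$, steps (6a)–(6c) use neither (3) nor the number of groups. Under (4), $(\|\mathbf w\|-C)^2\ge\|\mathbf g_b\|^2+\frac94C^2+V$, so (6c) is at least $C^2/4$. For two groups, $\|\mathbf w\|\ge p_a\|\mathbf g_a\|-p_a\|\mathbf g_b\|$. The stated condition therefore implies (4), and (2) gives the conclusion. ∎

*Proof of Corollary 2.* A convex $\beta$-smooth function $f$ satisfies

$$
0\le f(\boldsymbol\theta+\mathbf h)-f(\boldsymbol\theta)-\langle\nabla f(\boldsymbol\theta),\mathbf h\rangle\le\tfrac\beta2\|\mathbf h\|^2
$$

for all $\boldsymbol\theta$ and $\mathbf h$ [10, Theorem 2.1.5]. This applies with $\beta=1/\eta$ to both $\mathcal L(\cdot\,;D)$ and $\mathcal L(\cdot\,;D_b)$. Their difference $F$ has gradient $\mathbf w$ at $\boldsymbol\theta_t$, so for every $\mathbf x$,

$$
\big|F(\boldsymbol\theta_t-\eta\mathbf x)-F(\boldsymbol\theta_t)+\eta\langle\mathbf w,\mathbf x\rangle\big|\le\tfrac\eta2\|\mathbf x\|^2 .
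$$

Apply this at $\mathbf x=\bar{\mathbf g}_B$ and at $\mathbf x=\mathbf g_B$, subtract, and take expectations. The result is (6a) for $\widehat R$. Equation (2) also holds for $\widehat R$, and the two preceding proofs use no other property of $R$. ∎
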